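# The Sign of the I-Measure in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-separation criterion identifies the conditional mutual informations that a directed acyclic graph (DAG) forces to be zero. The regions of the information diagram shared by three or more variables can be positive or negative, and we ask when the DAG forces their sign. We answer this for any number of variables, with arbitrary conditioning and hidden variables. After two reduction rules have been exhausted, exactly three configurations have a forced sign: one on two variables, one on four, and one on six. Every other configuration that is not trivially zero takes both signs. The criterion can be checked in polynomial time. When the network holds only approximately, a forced sign on $k$ variables is violated by at most $O(2^k/\sqrt{k})$ times the error of the recursive basis, and this order is optimal. If the variables are replaced by sets of variables, the problem becomes coNP-hard.

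## 1 INTRODUCTION

The conditional independencies (CIs) of a Bayesian network all follow from its *recursive basis*, and can be read off the graph by $d$-separation [3]. Kenig [7] showed that this inference is stable: the mutual information of a $d$-separated triple is at most the total error of the basis. Her approach uses Yeung's *I-measure* [14], which represents information quantities as signed measures of the regions of a Venn diagram. The *positive* polymatroids, for which every region has nonnegative measure, play a central role in it.

The distributions of a Bayesian network need not be positive in this sense. The region common to $a,m,b$ has measure $I(a;b)-I(a;b|m)$. This is nonnegative for the chain $a\to m\to b$, nonpositive for the collider $a\to m\leftarrow b$, and of either sign for a complete DAG. The two signs are commonly interpreted as redundancy and synergy.

This paper studies the *sign problem*: given a DAG, a set $W$ of variables, and a conditioning set $C$, does the DAG determine the sign of the information common to all members of $W$, given $C$? If it does, how far can the sign fail when the basis holds only approximately?

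**Results.** We solve the sign problem for every DAG and all $W$ and $C$ (Theorem 4.1). Chains and colliders suggest two rules that remove a variable from $W$, one preserving the sign and one reversing it. One might expect a sign to be forced only when these rules lead to a single conditional mutual information. This is false. There is an exceptional configuration on four variables and another on six, and we prove that there are no others.

Every forced sign therefore follows from the Shannon inequalities. It also has an approximate version, whose worst-case factor we determine up to a multiple of $8$ (Theorem 4.3). Finally, we show that the problem is coNP-hard when the arguments are sets of variables (Theorem 4.4).

**Related Work.** Up to a sign convention, the quantities we study are McGill's interaction informations [11]. The strongest earlier sign results that we know of concern undirected models. Kawabata and Yeung [6] proved that the I-measure of a Markov chain is nonnegative. Yeung, Lee and Ye [15] identified the vanishing atoms of a Markov random field, and Lang et al. [10] extended this to other functions satisfying a chain rule. Yeung et al. [16] proved that disjoint unions of paths are the only undirected graphs that force all atoms to be nonnegative.

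For directed graphs, the three-variable observations above are well known [5], and the sign has been used to orient a triangle under additional assumptions [4]. Weilenmann and Colbeck [13] studied three variables with pairwise hidden causes. They found positive interaction information there, and showed that non-Shannon inequalities give new constraints on the observed entropies. The completeness of the Shannon inequalities for our problem is thus not automatic. Neither is stability, since some exact CI implications have no approximate version [9].

Several of our tools are borrowed. The first reduction rule is the one used for Markov chains in [6]. The two rules are analogous to the parallel and series reductions for Crapo's beta invariant [2], which is, up to sign, the interaction information of a matroid. Building a distribution along an open path is the usual way to prove completeness of $d$-separation [3]. In Lemma 5.4 we use the replica method of statistical physics, in a setting where it is an exact polynomial identity.

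**Organization.** Section 2 fixes notation, Section 3 defines the problem, and Section 4 states the results. Section 5 develops the inequalities and constructions that we need. Section 6 proves the criterion, Section 7 treats approximation, and Section 8 treats sets of variables. Section 9 concludes.

## 2 PRELIMINARIES

Throughout, $\Omega=\{X_1,\dots,X_n\}$ is a set of random variables with finite domains. Juxtaposition denotes union, and $\beta_k=\binom{k}{\lfloor k/2\rfloor}$.

### 2.1 Information Measures

A *polymatroid* is a monotone submodular function $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. The set $\Gamma_n$ of polymatroids contains all entropy functions. We write
$$I_h(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C).$$
This quantity is nonnegative. By the chain rule,
$$I_h(A';B'|CD)\le I_h(A;B|C)\qquad\text{if }A'\subseteq A,\ B'\subseteq B,\ D\subseteq AB. \tag{1}$$

### 2.2 The I-measure

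A *term* of *order* $k\ge2$ is a pair $(W|C)$ of disjoint subsets of $\Omega$ with $|W|=k$. Its value is
$$\mu_h(W|C)=\sum_{S\subseteq W}(-1)^{|S|+1}h(SC). \tag{2}$$
This is the I-measure of the region inside every member of $W$ and outside every member of $C$. If $WC=\Omega$, the region is an atom of the full diagram. Otherwise it is an atom of the diagram of $WC$, and the remaining variables are hidden.

For $k=2$ the value is a conditional mutual information. For $k\geq 3$ and $w\in W$, splitting the sum gives
$$\mu_h(W|C)=\mu_h(W{\setminus}w\,|\,C)-\mu_h(W{\setminus}w\,|\,Cw). \tag{3}$$
Consequently, for distinct $u,v\in W$,
$$\mu_h(W|C)=\sum_{Z\subseteq W\setminus uv}(-1)^{|Z|}I_h(u;v|CZ). \tag{4}$$
We omit $h$ when it is the entropy function of the distribution under discussion.

### 2.3 Bayesian Networks

Let $G$ be a DAG on $\Omega$ with topological order $X_1,\dots,X_n$ and parent sets $\pi_i$. Let $\mathcal P(G)$ be the set of distributions, over arbitrary finite domains, that factor as $\prod_i p(X_i|\pi_i)$. The recursive basis $\Sigma$ consists of the triples $(X_i;X_1\cdots X_{i-1}{\setminus}\pi_i\,|\,\pi_i)$. Its error is the sum of their mutual informations,
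$$h(\Sigma)=\sum_i\big(h(X_i\pi_i)-h(\pi_i)\big)-h(\Omega), \tag{5}$$
which is zero on $\mathcal P(G)$.

A *walk* may traverse edges in either direction and may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both adjacent edges point into it. The walk is *open given $Z$* if its colliders are precisely its interior occurrences of vertices of $Z$. In a closed walk, all occurrences count as interior.

Disjoint sets $A,B$ are *$d$-separated* by a third disjoint set $Z$, written $A\perp B\mid Z$, if no walk between them is open given $Z$. This is equivalent to the usual definition by paths [12].

**Theorem 2.1** ([7]; [8, Theorems 3.6 and 4.3]). *If $A\perp B\mid Z$, then $I_h(A;B|Z)\le h(\Sigma)$ for every $h\in\Gamma_n$.*

We use the formulation of [8]. The statement in [7] assumes only that the implication holds for positive polymatroids, and that hypothesis is too weak. For $a\to m\leftarrow b$, positivity and $I(a;b)=0$ imply $I(a;b|m)=0$, which fails for the parity distribution.

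## 3 THE SIGN PROBLEM

**Definition 3.1.** The DAG $G$ *forces the sign* $s\in\{+1,-1\}$ on $(W|C)$ if $s\,\mu(W|C)\ge0$ throughout $\mathcal P(G)$. The term is *indefinite* if neither sign is forced.

Call $(W|C)$ *separated* if $W$ has a partition into nonempty sets $A,B$ with $A\perp B\mid C$. A separated term is zero on $\mathcal P(G)$ (Lemma 5.1). By (3), the first rule below therefore preserves the value of a term on $\mathcal P(G)$, and the second negates it.

**Definition 3.2.** Let $|W|\ge3$ and $w\in W$.

* **(R1)** If $(W{\setminus}w\,|\,Cw)$ is separated, replace $(W|C)$ by $(W{\setminus}w\,|\,C)$.
* **(R2)** If $(W{\setminus}w\,|\,C)$ is separated, replace $(W|C)$ by $(W{\setminus}w\,|\,Cw)$.

A term is *irreducible* if neither rule applies. A *core* of a term is any irreducible term obtained from it by these rules.

**Definition 3.3.** A *hook* of $(W|C)$ is a triple $(m,a,d)$ of distinct members of $W$ such that $R=W\setminus\{m,a,d\}$ is nonempty and
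$$R\perp a\mid C,\qquad R\perp d\mid Cma.$$

**Example 3.4.** Let $G$ have the edges $b\to m$, $a\to m$, $a\to d$ and $m\to d$. The term $(\{b,m,a,d\}|\emptyset)$ is irreducible and has the hook $(m,a,d)$. Throughout $\mathcal P(G)$, its value is
$$-I(b;a|d)-I(b;d|m)\le0.$$
Now add a second triangle $m',a',d'$ of the same form, with the edge $b\to m'$, and hide $b$. The term on the six remaining variables is irreducible, has two disjoint hooks, and is always nonnegative. Both signs follow from Lemma 5.2.

## 4 FORMAL STATEMENT OF RESULTS

### 4.1 Signs Forced by a DAG

**Theorem 4.1.** *A separated term is zero on $\mathcal P(G)$, and no other term is. Let $(W|C)$ be a term that is not separated. Let $(W^*|C^*)$ be any core of it, obtained with $\rho$ applications of (R2).*

1. *If $|W^*|=2$, then $G$ forces the sign $(-1)^\rho$ on $(W|C)$.*
2. *If $|W^*|=4$ and the core has a hook, then $G$ forces the sign $(-1)^{\rho+1}$.*
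3. *If $|W^*|=6$ and the core has two disjoint hooks, then $G$ forces the sign $(-1)^\rho$.*
4. *In every other case, $(W|C)$ is indefinite.*

A term is separated exactly when the graph on $W$ that joins the pairs not $d$-separated by $C$ is disconnected. The criterion therefore takes polynomially many $d$-separation queries. For three variables it has a simple form.

**Corollary 4.2.** *The inequality $I(u;v|Cw)\le I(u;v|C)$ holds throughout $\mathcal P(G)$ if and only if two of $u,v,w$ are $d$-separated by $C$ together with the third. The reverse inequality holds throughout $\mathcal P(G)$ if and only if two of them are $d$-separated by $C$.*

### 4.2 Approximate Signs

**Theorem 4.3.** *Let $(W|C)$ have order $k$. Then $G$ forces the sign $s$ on $(W|C)$ if and only if*
$$s\,\mu_h(W|C)\ \ge\ -2\beta_k\,h(\Sigma)\qquad\text{for all }h\in\Gamma_n. \tag{6}$$
*For some $G$ and $(W|C)$, no factor smaller than $\beta_k/4$ can replace $2\beta_k$. For every $G$ and every term of order $k\ge3$, any valid factor is $\Omega(2^k/k^{3/2})$. Both lower bounds hold already for entropy functions.*

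### 4.3 Sets of Variables

For disjoint sets $A_1,\dots,A_k,C$, define $\mu(A_1;\dots;A_k|C)$ by (2), treating each $A_i$ as one variable.

**Theorem 4.4.** *For either sign $s$, deciding whether a DAG forces the sign $s$ on $\mu(A_1;\dots;A_k|C)$ is coNP-hard when $k$ is part of the input.*

## 5 PROPERTIES OF INTERACTION INFORMATION

In this section we fix $G$ and a term $(W|C)$ of order $k$.

### 5.1 Inequalities for polymatroids

**Lemma 5.1.** *If $(W|C)$ is separated, then $|\mu_h(W|C)|\le\beta_kh(\Sigma)$ for all $h\in\Gamma_n$.*

*Proof.* Let $A,B$ be the partition of $W$, and put $g(S)=I_h(S\cap A;S\cap B\,|\,C)$. The alternating sum over $S\subseteq W$ of a function that ignores some member of $W$ is zero. Hence $\mu_h(W|C)=\sum_S(-1)^{|S|}g(S)$.

By (1) and Theorem 2.1, $g$ is monotone with values in $[0,h(\Sigma)]$. Partition $2^W$ into $\beta_k$ chains in which consecutive sets differ by one element [1]. Each chain contributes an alternating sum of a monotone sequence in $[0,h(\Sigma)]$, and such a sum has absolute value at most $h(\Sigma)$. ∎

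**Lemma 5.2.** *Let $h\in\Gamma_n$. If $k=4$ and the term has a hook, then $\mu_h(W|C)\le2h(\Sigma)$. If $k=6$ and it has two disjoint hooks, then $\mu_h(W|C)\ge-8h(\Sigma)$.*

*Proof.* For a hook $(m,a,d)$, three applications of (3) give
$$\mu_h(W|C)=\mu_h(Ra|C)-\mu_h(Ra|Cd)-\mu_h(Rd|Cm)+\mu_h(Rd|Cma). \tag{7}$$
If $k=4$, these are four conditional mutual informations. The first and last are at most $h(\Sigma)$ by Theorem 2.1, which proves the first claim.

If $k=6$, expand each of the four terms in the same way along the second hook $(m',a',d')$. This gives sixteen terms $\pm I_h(x;x'|CYY')$. Here $(x,Y)$ ranges over $(a,\emptyset),(a,d),(d,m),(d,ma)$ with signs $+,-,-,+$, the pair $(x',Y')$ ranges over the primed analogues, and the signs multiply.

If $(x,Y)$ has sign $+$, then (1) and Theorem 2.1 give
$$I_h(x;x'|CYY')\le I_h(x;m'a'd'|CY)\le h(\Sigma).$$
The same bound holds if $(x',Y')$ has sign $+$. Each of the eight negative terms is of one of these two kinds. ∎

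### 5.2 Distributions from walks

A walk in $G$ *unfolds* to an oriented path $G'$ with one node for each occurrence of a vertex. A closed walk of length at least three unfolds to an oriented cycle, which is not directed because $G$ is acyclic.

Given variables $(Y_x)$ with a distribution in $\mathcal P(G')$, assign to each $v\in\Omega$ the tuple of those $Y_x$ for which $x$ is an occurrence of $v$. An empty tuple is a constant. The parents of an occurrence of $v$ are occurrences of parents of $v$. Grouping the factors therefore shows that the resulting distribution lies in $\mathcal P(G)$.

We use two kinds of walks. Both visit every member of $W$ and are open given $CZ$ for some $Z\subseteq W$.

* A *route* has distinct ends $u,v\in W\setminus Z$, each of which occurs only once.
* A *tour* is closed, and at least three members of $W$ occur on it exactly once.

**Lemma 5.3.** *If there is a route open given $CZ$, then some distribution in $\mathcal P(G)$ has $\mu(W|C)=(-1)^{|Z|}$ bits.*

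*Proof.* On the unfolded path, let the sources be independent uniform bits $s_1,\dots,s_p$, listed in order. Let every other node be the sum modulo $2$ of its parents. The ends carry $s_1$ and $s_p$, and the colliders carry the sums $s_i\oplus s_{i+1}$.

The variables in $CZ$ consist of exactly the colliders, so $I(u;v|CZ)=1$. Let $Z'\ne Z$ be another subset of $W\setminus uv$. A vertex in the symmetric difference of $Z$ and $Z'$ occurs on the route and blocks the unfolded path given $CZ'$. Thus $I(u;v|CZ')=0$, and (4) gives the claim. ∎

**Lemma 5.4.** *If there is a tour, then $(W|C)$ is indefinite.*

*Proof.* Give each edge $e$ of the unfolded cycle a parameter $t_e$ with $|t_e|<1/2$. For $y\in\{\pm1\}^\ell$, where $\ell$ is the length of the cycle, define
$$p(y)=2^{-\ell}\prod_x\Big(1+y_x\sum_{x'\to x}t_{x'x}\,y_{x'}\Big). \tag{8}$$
This distribution lies in $\mathcal P(G')$. Let $J(t)$ be the resulting value of $\mu(W|C)$, in nats.

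For a set $U$ of nodes, put $f_U=2^{|U|}p(y_U)$. Then $H(Y_U)=|U|\ln2-\mathbb E[f_U\ln f_U]$, where $\mathbb E$ is the uniform average. Let $U(S)$ be the set of occurrences of vertices of $SC$. Since $k\geq 2$, any function of $S$ of the form $\sum_{x\in U(S)}c_x$ has alternating sum zero. Therefore
$$J(t)=\sum_{S\subseteq W}(-1)^{|S|}\,\mathbb E\big[f_{U(S)}\ln f_{U(S)}\big]. \tag{9}$$
Each $f_U$ is a polynomial in $t$ with constant term $1$, so $J$ has a convergent power series near $0$. We show that the monomial $\Pi=\prod_et_e$ occurs in it and can be made dominant.

*The coefficient of $\Pi$.* Let $s_x$ and $\kappa_x$ be the indicators that $x\in U$ and that $x$ is a collider. For a positive integer $q$, write $f_U^q$ using $q$ copies of the product in (8). The copies share $y_U$, and their other coordinates are averaged independently. A contribution to $\Pi$ assigns each edge to one of the copies, subject to two constraints:

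* The two edges at a collider go to different copies, because the collider's factor is linear in $t$.
* The two edges at a node outside $U$ go to the same copy, because otherwise the average is zero.

Each admissible assignment contributes $1$. The coefficient of $\Pi$ in $\mathbb E[f_U^q]$ is therefore the trace of the product, around the cycle, of the $q\times q$ matrices $s_x\mathbf 1\mathbf 1^{\mathsf T}+(1-s_x-\kappa_x)\,\mathrm{Id}$. This trace is
$$\prod_x\big(1-\kappa_x+(q-1)s_x\big)+(q-1)\prod_x(1-s_x-\kappa_x).$$

By the binomial series, the coefficient is a polynomial in $q$, so the formula holds for all real $q$. Differentiating at $q=1$ gives the coefficient of $\Pi$ in $\mathbb E[f_U\ln f_U]$:
$$\sum_{x\in U}\prod_{x'\ne x}(1-\kappa_{x'})+\prod_x(1-s_x-\kappa_x).$$
The first summand cancels in (9). The second is $\pm1$ if $U$ is the set of colliders, and zero otherwise. Since the tour visits all of $W$, the set $U(S)$ is the set of colliders exactly when $S=Z$. Hence $\Pi$ has coefficient $\pm1$ in $J$.

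*The other monomials.* Negating the two parameters at a node $x$ amounts to replacing $Y_x$ by $-Y_x$, which changes no entropy. In each monomial of $J$, the exponents are therefore all odd or all even. The odd monomials are multiples of $\Pi$.

Choose three members of $W$ that occur once. They cut the cycle into three arcs. Suppose that we set one parameter to zero on each of two arcs. The cycle splits into two independent paths, each of which misses one of the three chosen vertices. Then $H(SC)$ is a sum of two functions of $S$, each ignoring a member of $W$, so $J=0$. It follows that every monomial of $J$ contains all the parameters of at least two arcs.

Now take $|t_e|=\theta^{1/\ell_i}$ on the $i$th arc, where $\ell_i$ is its length, and let $\theta\to0$. Then $|\Pi|=\theta^3$, while the even monomials sum to $O(\theta^4)$. Thus $J=\pm\Pi\,(1+o(1))$. For small $\theta$, negating one parameter reverses the sign of $J$. ∎

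### 5.3 The link graph

A *link* is a walk of positive length that is open given $C$, has both ends in $W$, and has no interior vertex in $W$. It has a *head* at an end if its edge there points into that end, and a *tail* otherwise. An *arrow* from $x$ to $y$ is a link with a tail at $x$ and a head at $y\neq x$.

The *link graph* $M$ is the multigraph on $W$ whose edges are the links with distinct ends. Let $Z\subseteq W$. A walk between members of $W$ is open given $CZ$ exactly when it is a concatenation of links in which two heads meet precisely at the junctions that lie in $Z$. In particular, $M$ is connected if the term is not separated.

Call $w\in W$ *anchored* if $G$ has a directed path from $w$ to $C$ with no interior vertex in $WC$. Following that path and returning gives a link from $w$ to itself with two tails. We call it the *loop* at $w$.

**Lemma 5.5.** *If $w$ is not anchored, then every link with a tail at $w$ is a directed path of $G$ starting at $w$.*

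*Proof.* Otherwise, follow the link from $w$ to its first collider. That collider lies in $C$, and the part of the link leading to it shows that $w$ is anchored. ∎

For a tree $T$ in $M$, let $c(T)$ be the number of vertices at which $T$ has at least two heads. Call $T$ a *comb* if it consists of a path, the *spine*, and zero or more pendant paths, the *teeth*, subject to two conditions. The teeth are attached at distinct colliders of the spine, and each tooth consists of arrows pointing away from the spine.

**Lemma 5.6.** *Let $T$ be a spanning tree of $M$. If $T$ is a comb, there is a route with $|Z|=c(T)$. Otherwise there is a tour.*

*Proof.* If $T$ is a comb, follow its spine, and at each tooth go to the tip and back. This is a route for which $Z$ consists of the tips and of the colliders of the spine that have no tooth. Hence $|Z|=c(T)$.

For an arbitrary $T$, let $Z$ be the set of vertices at which $T$ has no tail. Take a depth-first closed walk around $T$. It visits each leaf once, and it passes through every other vertex along two distinct links. Members of $Z$ occur only as colliders. A vertex outside $Z$ can occur as a collider only if it has at least two heads and a tail. Call the vertices with at least two heads and a tail *critical*.

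For each critical $x$, choose a maximal path of arrows in $T$ starting at $x$, possibly of length zero, and let $z(x)$ be its last vertex. If $z(x)\notin Z$, then maximality gives a link at $z(x)$ with tails at both ends, so $z(x)$ is anchored by Lemma 5.5.

At every collider occurrence of $x$, insert a detour: follow the chosen path to $z(x)$, take the loop there if $z(x)\notin Z$, and return. The resulting closed walk is open given $CZ$. Every leaf not of the form $z(x)$ still occurs once. If there are three such leaves, we have a tour.

Suppose there are at most two. The number of leaves of $T$ is
$$2+\sum_{\deg v\ge3}(\deg v-2),$$
and critical vertices have degree at least three. It follows that every vertex of degree at least three is critical and has degree exactly three, and that the vertices $z(x)$ are distinct leaves.

A vertex with a head now has at most one tail, so the maximal path of arrows from a critical vertex is unique. The path from $x$ cannot meet another critical vertex $x'$, since that would give $z(x)=z(x')$. The chosen paths are therefore pendant. Removing them leaves a path on which each critical vertex is a collider, so $T$ is a comb. ∎

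## 6 THE SIGN CRITERION

We prove Theorem 4.1. Separated terms vanish by Lemma 5.1. If a term is not separated, then $M$ has a spanning tree, so the term takes a nonzero value by Lemmas 5.3, 5.4 and 5.6. On $\mathcal P(G)$ we have
$$\mu(W|C)=(-1)^\rho\mu(W^*|C^*),$$
so its core is not separated either. Item 1 is immediate, and items 2 and 3 follow from Lemma 5.2.

For item 4, **assume that $(W|C)$ is irreducible, has order $k\ge3$, and is neither separated nor indefinite.** We must show that either $k=4$ and there is a hook, or $k=6$ and there are two disjoint hooks. Below, neighbors and adjacency refer to the connected graph $M$.

**Lemma 6.1.** *Under this assumption the following hold.*

1. *Every spanning tree of $M$ is a comb, and $M$ has no Hamiltonian cycle.*
2. *Let $T_1,T_2$ be trees in $M$ with the same vertex set $S$. Suppose that each vertex of $S$ with a neighbor outside $S$ meets the same links in both trees. Then $c(T_1)\equiv c(T_2)\pmod 2$.*
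3. *No collider of a Hamiltonian path of $M$ is anchored.*
4. *Let $w$ be a cut vertex of $M$. Every component of $M-w$ is joined to $w$ by a link with a head at $w$. Moreover, $w$ is anchored or some edge of $M$ has a tail at $w$.*

*Proof.* (1) There is no tour, by Lemma 5.4. Apply Lemma 5.6, and note that a Hamiltonian cycle would be a tour.

(2) Extend $T_1$ to a spanning tree. Each added link has an end outside $S$. The same links therefore extend $T_2$, and they increase $c$ by the same amount. By Lemmas 5.3 and 5.6, two spanning combs of different parity would make the term indefinite.

(3) A Hamiltonian path is a route, with $Z$ its set of colliders in $W$. Inserting the loop at an anchored collider gives a route with one fewer member in $Z$. Lemma 5.3 would then give both signs.

(4) Let $K$ be a component of $M-w$. A concatenation of links from $K$ to another component must enter $w$ from $K$. If all links from $K$ have tails at $w$, that occurrence is not a collider. Then $(W{\setminus}w\,|\,Cw)$ is separated, and (R1) applies.

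If $w$ is not anchored and no edge of $M$ has a tail there, then by Lemma 5.5 no link at all has a tail there. Every junction at $w$ is then a collider, so $(W{\setminus}w\,|\,C)$ is separated and (R2) applies. Both conclusions contradict irreducibility. ∎

We now determine $M$.

**Step 1: branch vertices.** Call $m$ a *branch vertex* if it has at least three neighbors. Links from $m$ to distinct neighbors extend to a spanning tree, which is a comb. Hence $m$ has exactly three neighbors. Moreover, whenever we choose one link to each, exactly one of the three has a tail at $m$, and that link is an arrow.

Changing one link at a time shows that the mark at $m$ depends only on the neighbor. Thus $m$ has two *entries*, all of whose links to $m$ have heads at $m$. It also has one *exit*, to which all of its links are arrows.

**Step 2: the path below a branch vertex.** Let $m$ have entries $a,b$. Choose a maximal path of arrows $m=d_0\to d_1\to\dots\to d_r$ that avoids $a$ and $b$. Then $r\ge1$. Put $S=\{a,b,d_0,\dots,d_r\}$.

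Let $1\le i\le r$, and consider a link from $d_i$ to a vertex $y\notin\{a,b,d_0,\dots,d_i\}$. Together with links $am$, $bm$ and the path up to $d_i$, it forms a tree. In a spanning comb containing this tree, the link continues the tooth at $m$, so it is an arrow out of $d_i$. Maximality excludes $i=r$. For $i<r$ we must have $y=d_{i+1}$, since otherwise $d_i$ would be a branch vertex with two exits.

Since the only neighbors of $m$ are $a,b,d_1$, it follows that each $d_i$ with $i\ge1$ is adjacent only to its neighbors on the path and possibly to $a$ and $b$. Also, all links between $d_{r-1}$ and $d_r$ have tails at $d_{r-1}$. By Lemma 6.1(4), $d_{r-1}$ cannot be the only neighbor of $d_r$. So $d_r$ is adjacent to an entry, say $a$.

**Step 3: an entry adjacent to $d_r$ has no neighbor outside $S$.** Suppose that $a$ has a neighbor $y\notin S$. Then $a$ is a branch vertex with neighbors $m,d_r,y$, and only $b$ and $y$ can have neighbors outside $S\cup\{y\}$. Let $T$ consist of the path and of links $bm$, $am$, $ay$.

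* If $d_r$ is an entry of $a$, then $a$ has one head in $T$, so $c(T)=1$. Replace the last arrow of the path by a link $ad_r$. Now both $m$ and $a$ have two heads, so $c=2$.
* If $d_r$ is the exit of $a$, then $c(T)=2$. Replace $am$ by an arrow from $a$ to $d_r$. Now only $d_r$ has two heads, so $c=1$.

Neither replacement changes the links at $b$ or $y$, so both cases contradict Lemma 6.1(2).

**Step 4: the path has length one.** Only $b$ can now have neighbors outside $S$. Let $e$ be any link between $a$ and $m$, and let $f$ be any link between $a$ and $d_r$. The tree consisting of the path, $e$, and a link $bm$ has $c=1$. We apply Lemma 6.1(2) to three modifications of it.

* Replacing the last arrow by $f$ gives $c=2$ if $e$ and $f$ both have heads at $a$. So they do not.
* Replacing $e$ by $f$ gives $c=0$ if $f$ has a tail at $d_r$. So $f$ has a head there.
* If $r\ge2$, replacing the first arrow by $f$ gives two heads exactly at $m$ and $d_r$, so $c=2$. Hence $r=1$.

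Write $d=d_1$. We have shown that neither $a$ nor $d$ has a neighbor outside $\{m,a,b,d\}$, and also the following.

> $(*)$ Every link between $a$ and $d$ has a head at $d$. A link $am$ and a link $ad$ never both have heads at $a$.

**Step 5: neither $a$ nor $d$ is adjacent to $b$.** If $d$ is adjacent to $b$, then Step 3 applies to $b$ as well. Hence $W=\{m,a,d,b\}$, and these vertices form a Hamiltonian cycle, contrary to Lemma 6.1(1).

If $a$ is adjacent to $b$, then $m,d,a,b$ is a cycle. It is not Hamiltonian, so $b$ has a further neighbor $y$ and is a branch vertex with neighbors $m,a,y$. By Step 4 applied to $b$, two of these three vertices have no neighbor outside $\{b,m,a,y\}$. This is impossible, since both $m$ and $a$ are adjacent to $d$.

**Step 6: the shape of $M$.** Every branch vertex lies in a triangle whose other two vertices have no further neighbors. Since $M$ is connected and is not a cycle, its underlying simple graph is a path $P$ with at least two vertices, with a triangle attached at zero, one or both ends. In particular, $M$ has Hamiltonian paths.

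Suppose that $P$ has an interior vertex $w$. By Lemma 6.1(4), we can choose a Hamiltonian path on which $w$ is a collider. By Lemma 6.1(3), $w$ is not anchored. By Lemma 6.1(4) again, some link $f$ from $w$ to a neighbor $y$ has a tail at $w$. By Lemma 5.5, $f$ is a directed path of $G$.

In the Hamiltonian path, replace the link $e$ between $w$ and $y$ by $f$. Then $w$ ceases to be a collider, and we claim that the status of $y$ is unchanged. This is clear if $e$ has a head at $y$. If $e$ has a tail at $y$, then $e$ is not a directed path, because $G$ is acyclic. So $y$ is anchored, and by Lemma 6.1(3) it is a collider on neither path.

Thus $c$ changes by one, contradicting Lemma 6.1(2). Therefore $P$ has exactly two vertices. Since $k\ge3$, either there is one triangle and $k=4$, or there are two disjoint triangles and $k=6$.

**Step 7: each triangle is a hook.** Let $m,a,d$ be a triangle as above, and let $R=W\setminus\{m,a,d\}$. The vertex $m$ is a collider on a Hamiltonian path ending in $b,m,a,d$. By $(*)$, $d$ is a collider on one ending in $b,m,d,a$. So neither $m$ nor $d$ is anchored. All edges of $M$ at $d$ have heads at $d$, and hence by Lemma 5.5 so do all links.

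Consider a walk from $R$ to $a$ that is open given $C$. None of its junctions is a collider. It first reaches $m$ from $b$, through a head, so it leaves through a tail. By Lemma 5.5 this link leads to another vertex, which must be the exit $d$. The walk cannot continue without a collider at $d$. Hence $R\perp a\mid C$.

Next consider a walk from $R$ to $d$ that is open given $Cma$, stopped at its first visit to $d$. All its junctions at $m$ or $a$ are colliders. Links between $m$ and $d$ have tails at $m$, so the last link comes from $a$ and has a head at $a$. The first visit to $a$ comes from $m$, also through a head at $a$. This contradicts $(*)$. Hence $R\perp d\mid Cma$, and $(m,a,d)$ is a hook. This completes the proof of Theorem 4.1. ∎

*Proof of Corollary 4.2.* Sufficiency follows from (3). If the term $(\{u,v,w\}|C)$ is separated, then both graphical conditions hold, by decomposition and weak union for $d$-separation. Otherwise, Theorem 4.1 shows that the sign $+1$ is forced only if (R1) applies, and the sign $-1$ only if (R2) applies. ∎

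## 7 APPROXIMATE SIGNS FOR RECURSIVE CIs

We prove Theorem 4.3. Inequality (6) forces the sign $s$ because $h(\Sigma)=0$ on $\mathcal P(G)$. Conversely, suppose that $s$ is forced. If the term is separated, Lemma 5.1 gives (6).

Otherwise, by Theorem 4.1, the term has a core of order $k^*\in\{2,4,6\}$, and $s$ is the sign stated there. A reduction from order $j+1$ to order $j$ discards a separated term of order $j$ in (3). By Lemma 5.1, this introduces an error of at most $\beta_jh(\Sigma)$.

The core violates its own sign by at most $0$, $2h(\Sigma)$ or $8h(\Sigma)$, respectively, by nonnegativity and Lemma 5.2. In each case this is at most $\sum_{j=2}^{k^*-1}\beta_jh(\Sigma)$. Since $\beta_{j+1}\ge\frac32\beta_j$ for $j\ge2$, the total violation is at most
$$\sum_{j=2}^{k-1}\beta_j\,h(\Sigma)\le2\beta_k\,h(\Sigma).$$

### Tightness of the Factor

Fix a prime $q\ge k$ and an integer $1\le r\le k-1$. Let the variables of $W$ be the values, at $k$ distinct points, of a uniformly random polynomial over $\mathbb F_q$ of degree less than $r$. Let all other variables be constant.

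In units of $\log q$, we have $h(S)=\min(|S|,r)$ for $S\subseteq W$. Thus $I(u;v|CZ)$ is $1$ if $|Z|=r-1$ and is zero otherwise. By (4) and (5),
$$\mu(W|C)=(-1)^{r-1}\binom{k-2}{r-1},\qquad h(\Sigma)\le k-r.$$
For $k\ge3$, choose $r$ within distance $1$ of $k/2$ so that the sign is $-s$. This gives the lower bound $\Omega(2^k/k^{3/2})$ for every DAG.

Now let $G$ be a complete DAG on $k-1$ vertices together with an isolated vertex, and let $W=\Omega$. The term $(W|\emptyset)$ is separated, so both signs are forced, and the distribution above has $h(\Sigma)=1$. Taking $r=\lfloor k/2\rfloor$ shows that the factor is at least $\beta_{k-2}\ge\beta_k/4$. ∎

## 8 SIGNS FOR SETS OF VARIABLES

We prove Theorem 4.4 by reduction from unsatisfiability. Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_p$ and $N$ clauses. We may assume that it contains the clause $x_j\vee\neg x_j$ for each $j$.

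We may also assume that, if $\varphi$ is satisfiable, some satisfying assignment has a set $Z\subseteq\{1,\dots,p\}$ of true variables with $(-1)^{|Z|}=-s$. Indeed, taking two disjoint copies of the formula makes even parity available, and adding a fresh positive unit clause then gives odd parity.

Create vertices $v_0,\dots,v_N$. For each literal of $x_j$ in the $i$th clause, add a new vertex $w$ to the set $A_j$, and connect it as follows.

* If the literal is positive, add the edges $v_{i-1}\to w\leftarrow v_i$.
* If it is negative, add the edges $v_{i-1}\to c\leftarrow w\to c'\leftarrow v_i$, where $c,c'$ are new vertices of $C$.

Write $A_Z=\bigcup_{j\in Z}A_j$. The vertices $v_0$ and $v_N$ are $d$-connected given $CA_Z$ exactly when $Z$ satisfies $\varphi$. If $\varphi$ is unsatisfiable, then (4) shows that $\mu(v_0;v_N;A_1;\dots;A_p|C)$ is identically zero, so the sign $s$ is forced.

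Otherwise, take a satisfying $Z$ with $(-1)^{|Z|}=-s$, and choose a true literal in each clause. The resulting path is open given $CA_Z$ and meets every $A_j$. The proof of Lemma 5.3 applies unchanged and gives a distribution with value $-s$. ∎

## 9 CONCLUSION AND DISCUSSION

We have determined which atoms of the information diagram of a Bayesian network, or of any subset of its variables, have a forced sign. The answer depends only on the $d$-separations among the variables of the term. Hidden variables can impose constraints beyond conditional independence, but those constraints never force an additional sign. The proof of Lemma 5.2 also shows that a nonzero term with a forced sign equals, up to that sign, a sum of one, two or four conditional mutual informations.

Two questions remain open. The first is whether a graphical criterion exists for a fixed number of set-valued arguments, which Theorem 4.4 does not exclude. For three sets, it would say when conditioning on one set can never increase the information between the other two. The second concerns domain sizes. Our counterexamples give a variable one bit for each of its occurrences on a walk, and it is possible that more signs are forced when all variables are binary.
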